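# The optimal memory–evaluation tradeoff for large-scale monotone equations with an expensive block separable part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz monotone equations $G(x)+\Phi(x)=0$ in $\mathbb R^n$. Both maps are monotone and are accessed only through their values. The map $G$ is cheap, while $\Phi$ is expensive and acts separately on blocks of a fixed size $k\ge2$. For normalized data and $nS$ bits of memory, with $S$ at least polylogarithmic, we show that the optimal number of evaluations of $\Phi$ needed to reach a residual $\epsilon$ is
$$\max\{\epsilon^{-1}S^{-2/(k-1)},\ \epsilon^{-(k-1)/(k+1)}\},$$
up to powers of $\log(n/\epsilon)$. If both maps are gradients of convex functions and $k\ge3$, the optimal number is $\max\{\epsilon^{-1/2}S^{-2/(k-2)},\epsilon^{-(k-2)/(2k)}\}$, up to such factors. The upper bounds are attained by a deterministic derivative-free method with polynomially many evaluations of $G$. Arithmetic work is not counted. The lower bounds hold for $n\ge\epsilon^{-6}$ and for all randomized methods with at most $\exp(cn\epsilon^5)$ evaluations of $G$.

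**Keywords:** Large-scale monotone equations; Derivative-free method; Limited memory; Evaluation complexity; Lower bound

## 1 Introduction

We are concerned with the system of monotone equations
$$F(x):=G(x)+\Phi(x)=0,\qquad \Phi(x)=(\phi_1(x_1),\dots,\phi_m(x_m)),\tag{1}$$
where $x=(x_1,\dots,x_m)\in\mathbb R^n$, $x_j\in\mathbb R^k$ and $n=km$. The maps $G$ and $\Phi$ are monotone and $L$-Lipschitz. Given that a solution has norm at most $R$, we seek $x$ with $\|F(x)\|\le\epsilon$. We put $\kappa=LR/\epsilon$.

Derivative-free conjugate gradient methods based on the projection step of Solodov and Svaiter [15] are popular for monotone equations because they store only a few vectors. Fang [7] proposed three such methods. Five of the eight test problems in [7] consist of a linear map and a componentwise term, but the methods make no use of this structure. When the local term is expensive, as in reacting flows, one can instead spend memory on a table of its values [14]. We ask how many evaluations a given amount of memory can save.

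With a fixed number of vectors, the method of Yoon and Ryu [18] needs $O(\kappa)$ evaluations. For gradients of convex functions, $O(\sqrt\kappa\log\kappa)$ evaluations suffice [12]. Sliding methods, such as those of Lan and Ouyang [9], count the calls to a cheap term and an expensive term separately. Dong *et al.* [6] minimized sums of low-dimensional convex functions with few subgradient calls by keeping a cutting-plane model of each term.

Woodworth and Srebro [17] asked how memory affects the oracle complexity of convex optimization. Marsden *et al.* [10], Blanchard *et al.* [3] and Chen and Peng [5] proved lower bounds for nonsmooth problems at high accuracy. Blanchard [2] proved that gradient descent is Pareto-optimal for feasibility problems. These results concern a single oracle, and they do not determine a whole tradeoff curve.

For (1), we determine the whole curve. Put
$$(d,K)=\begin{cases}(k-1,\ \kappa)&\text{in the general \emph{monotone case}},\\ (k-2,\ \sqrt\kappa)&\text{in the \emph{convex case}, where $G$ and $\Phi$ are gradients.}\end{cases}$$
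Let $d\ge1$ and let $S$ be at least polylogarithmic in $n\kappa$. Theorems 3.5 and 4.2 show that, with $nS$ bits of memory, the optimal number of evaluations of $\Phi$ is
$$\max\{K S^{-2/d},\ K^{d/(d+2)}\}\tag{2}$$
up to powers of $\log(n\kappa)$. The upper bound uses polynomially many evaluations of $G$. The lower bound assumes $n\ge\kappa^6$ and allows $\exp(cn/\kappa^5)$ of them.

Thus, in this model, a method that stores a few vectors with logarithmic precision gains at most logarithmic factors from separability. More memory gives a polynomial gain. For example, if $k=2$, the number $N$ of evaluations satisfies $NS^2\approx\kappa$ until $N\approx S\approx\kappa^{1/3}$. We know of no earlier matching bounds over a polynomial range of memory sizes for monotone equations or smooth convex minimization.

Section 2 describes the model and the algorithm. Section 3 proves the upper bound and Sect. 4 the lower bound. Section 5 concludes, and the Appendix constructs the worst-case problems. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball. Positive constants $c,C,c_1,\dots$ depend only on $k$, and $\Lambda=\log_2(2n\kappa)$.

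## 2 Algorithm

**Assumption 2.1** The maps $G$ and $\Phi$ in (1) are monotone and $L$-Lipschitz, $\Phi(0)=0$, and $F$ has a zero of norm at most $R$. The numbers $n,k,L,R,\epsilon$ are known, and $\kappa\ge2$.

As in [17], a *method with $nS$ bits of memory* has a state of at most $nS$ bits. The state determines the next action: evaluate $G$ at some point, evaluate $\Phi$ at some point, or stop and output a point. After an evaluation, the new state is an arbitrary function of the old state and the exact answer. A randomized method is a probability distribution over such methods.

We scale the problem so that $L=R=1$. We then replace $\Phi$ by $\Phi+\mu\,\mathrm{Id}$ with $\mu=\epsilon/2$. Each $\phi_j$ is now $\mu$-strongly monotone and $2$-Lipschitz. Let $x^*$ be the zero of the regularized system, and set
$$\mathcal E(b)=\langle\Phi(b)-\Phi(x^*),b-x^*\rangle\ge\mu\|b-x^*\|^2 .$$

The method works in cycles. A cycle starts with $\mathcal E(b)\le\Delta$ and ends with $\mathcal E(b^+)\le\Delta/4$. Within a cycle we work with the maps
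$$x\mapsto\frac{\Phi(b+\sqrt\Delta\,x)-\Phi(b)}{\sqrt\Delta},\qquad x\mapsto\frac{G(b+\sqrt\Delta\,x)+\Phi(b)}{\sqrt\Delta},$$
and keep the names $\Phi$, $G$ and $x^*$.

For pairs $z=(x,g)$ and $w=(y,h)$, define
$$Q(z)=\langle x,g\rangle,\qquad \ell_w(z)=Q(z)-Q(z-w)=\langle x,h\rangle+\langle y,g\rangle-\langle y,h\rangle .$$
The $\ell_w$ are the affine functions of Fitzpatrick [8]. Put $g^*=\Phi(x^*)$, $z^*=(x^*,g^*)$ and $B=4\sqrt\kappa$. In the variables of the cycle,
$$\Phi(0)=0,\qquad 0\le Q(z^*)\le1,\qquad \|x^*\|^2\le2\kappa,\qquad \|z^*\|\le B-1.\tag{3}$$

Stored vectors and coefficients are rounded to multiples of $\zeta=2^{-C_0\lceil\Lambda\rceil}$. We call a quantity *negligible* if it is bounded by $\zeta(n\kappa)^C$ with $C$ independent of $C_0$. The integer $C_0$ is chosen last.

Each cycle first builds a table $\mathcal T_j$ of pairs $(y,\phi_j(y))$, which includes $(0,0)$. Let $1/\theta$ be a positive integer and $\Gamma_i=\theta\mathbb Z^i\cap\partial[-1,1]^i$. Put $r_0=1/(\sqrt k\,mB)$, and let $r$ range over the powers of two in $[r_0/4,B]$.

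*Table in the monotone case.* Take all $y\in r\Gamma_k$, and set
$$q_j(x,g)=4\max_{w\in\mathcal T_j}\ell_w(x,g)+8k\theta^2\|x\|^2+\frac1m.\tag{4}$$

*Table in the convex case* ($k\ge2$). For a coordinate $i$, let a prime denote deletion of that coordinate. Take the solutions $y$ of
$$y_i=\pm r,\qquad y'+\tau\phi_j(y)'=a,\tag{5}$$
for all $i$ and $r$, both signs, all $a\in4r\Gamma_{k-1}$, and all powers of two $\tau\in[(n\kappa)^{-C},(n\kappa)^C]$. Here $C$ is a sufficiently large constant, and (5) is solved up to a negligible error. This choice adapts the nets of Bronshtein and Ivanov [4]. Set
$$A_j(x)=\max_{(y,h)\in\mathcal T_j}\langle h,x-y\rangle,\qquad A_j^*(g)=\max_{(y,h)\in\mathcal T_j}\langle y,g-h\rangle,$$
$$q_j(x,g)=4A_j(x)+4A_j^*(g)+3k\theta^2\Big(\frac{\|x\|^2}{\sqrt\kappa}+\sqrt\kappa\,\|g\|^2\Big)+\frac1m.\tag{6}$$

In both cases $q_j$ is convex and positive. We use the parameters
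$$W=7+16k\theta^2K,\qquad\gamma=\frac1{32(k+1)},\qquad\omega=\frac1{B^2+4m},\qquad\eta=\frac{\omega\gamma}{m+10B^2}.$$

The cycle also keeps sets $\mathcal C_j$ of pairs, a number $\nu\ge0$, and one affine function $\lambda$ on $\mathbb R^{2n}$. Define
$$\psi_j=\max_{w\in\mathcal C_j}\ell_w,\qquad \Omega_j=\{(z_j,t_j)\in\mathbb R^{2k+1}:\|z_j\|\le B,\ \psi_j(z_j)\le t_j\le2\}.$$
Following the idea of inscribed ellipsoids [16], we measure the depth of a point $p$ in a compact convex set $\Omega\subset\mathbb R^{2k+1}$ by
$$D_\Omega(p)=\max\{(\det E)^{1/(4k+2)}:E\succeq0,\ p+E\mathbb B\subset\Omega\}.$$
Put $\varrho=(\gamma/(4mB))^{1/2}$. Let $X$ be the set of $(z,t,a)$ that satisfy $\|z\|\le B$, $\sum_ja_j\le2W$ and, for every $j$,
$$(z_j,t_j)\in\Omega_j,\qquad D_{\Omega_j}(z_j,t_j)\ge\varrho,\qquad a_j\ge q_j(z_j)+W/m .$$
On $X$ we maximize
$$V=\sum_j\Big(\frac{a_j}{2W}\Big)^{1-1/\Lambda}D_{\Omega_j}(z_j,t_j)^{1/\Lambda}-\omega\|(z,t)\|^2-\nu\Big(\gamma+\sum_jt_j\Big)+\lambda(z).\tag{7}$$

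**Algorithm 1** (One cycle)

*Step 0:* Build the tables, handling all blocks simultaneously. Set $\mathcal C_j=\{(0,0)\}$, $\nu=0$ and $\lambda=0$.

*Step 1:* If $X$ is empty or $\max_XV<-2$, go to Step 4. Otherwise take a maximizer $(z,t,a)$, with $z=(x,g)$. Go to Step 2 if $Q(z)-\sum_jt_j\le\gamma/2$, and to Step 3 if not.

*Step 2:* Evaluate $G(x)$ and put $w=(x,-G(x))$. Add $\eta$ to $\nu$ and $\eta\ell_w$ to $\lambda$. Go to Step 1.

*Step 3:* Evaluate $\Phi$ at the rounded value $y$ of $x$, and put $w_j=(y_j,\phi_j(y_j))$. Add $w_j$ to $\mathcal C_j$ only for $j\in\mathcal J:=\{j:\ell_{w_j}(z_j)>t_j\}$. Go to Step 1.

*Step 4:* Let
$$Z=\Big\{(z,\sigma):\|z\|\le B-1,\ \sum_jq_j(z_j)\le W,\ 0\le\sigma\le1,\ \nu\sigma\le\lambda(z)+1\Big\}.$$
Choose probability vectors $\pi_j$ on $\mathcal C_j$, each with at most $2k+2$ nonzero entries, that minimize
$$\max_{(z,\sigma)\in Z}\Big[\sigma-\sum_j\sum_{w\in\mathcal C_j}\pi_j(w)\ell_w(z_j)\Big].\tag{8}$$
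Let $(y_j,h_j)$ be a pair of largest weight in $\pi_j$, and return $b^+=b+\sqrt\Delta\,y$.

The function $\ell_w$ has $2k+1$ coefficients. By Carathéodory's theorem, the restriction on the supports therefore does not change the minimum in (8).

## 3 Convergence analysis

We first show that the tables give convex majorants of $Q$ whose sum is small at the solution.

**Lemma 3.1** *We have $\sum_jq_j(z_j^*)\le W$. Moreover, $Q(z)\le q_j(z)$ for every $j$ and every $z\in\mathbb R^{2k}$ with $\|z\|\le B$.*

*Proof* We argue with exact tables. The errors in the stored tables are negligible and are absorbed by the slack in $W$ and by the term $1/m$.

In the monotone case, $\ell_w(z_j^*)\le Q(z_j^*)$ for $w\in\mathcal T_j$, and the first claim follows from (3). In the convex case, write $\phi_j=\nabla f_j$ with $f_j(0)=0$. Both $f_j$ and its conjugate $f_j^*$ are nonnegative, so
$$A_j(x_j^*)+A_j^*(g_j^*)\le f_j(x_j^*)+f_j^*(g_j^*)=Q(z_j^*).$$
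Cocoercivity gives $\|g^*\|^2\le2Q(z^*)\le2$, and the first claim follows again.

Now let $z=(x,g)$. If $\|x\|_\infty<r_0$, then $Q(z)\le1/m$. Otherwise choose $\alpha\in(1/4,1/2]$ such that $r=\alpha\|x\|_\infty$ is a power of two.

Case 1 (monotone case). Write $\alpha x=\sum_l\pi_ly_l$ as a convex combination of points of $r\Gamma_k$ within distance $\sqrt k\,\theta r$ of $\alpha x$. Put $h_l=\phi_j(y_l)$ and $\bar h=\sum\pi_lh_l$. Then
$$v:=\sum_l\pi_l\langle y_l-\alpha x,h_l-\phi_j(\alpha x)\rangle\le\tfrac12k\theta^2\|x\|^2,\qquad \alpha\langle x,\bar h\rangle+v=\sum_l\pi_l\langle y_l,h_l\rangle\ge0 .$$
Therefore
$$\sum_l\pi_l\ell_{(y_l,h_l)}(z)=\alpha Q(z)+(1-\alpha)\langle x,\bar h\rangle-v\ge\alpha Q(z)-v/\alpha .$$
By (4), this proves the claim.

Case 2 (convex case). Choose $i$ with $\alpha x_i=\pm r$. By strong monotonicity, every solution of (5) satisfies $\|y'\|\le\|a\|+2r/\mu$, whatever $\tau$ is. Hence $q_j-Q$ has a polynomially bounded Lipschitz constant on the ball of radius $B+1$. At the cost of an error $1/(2m)$, we may thus assume that $\|g'\|_\infty$ is at least a fixed negative power of $n\kappa$.

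There is $\tau_0>0$ with $\|\alpha x'+\tau_0g'\|_\infty=4r$, and it satisfies $3r\le\tau_0\|g'\|_\infty\le5r$. Write $\tau_0=\beta\tau$, where $\beta\in(1/4,1/2]$ and $\tau$ is a power of two. Then $\tau$ lies in the tabulated range, and $\tau\ge6r/\|g\|$.

Write $a:=\alpha x'+\tau\beta g'=\sum\pi_la_l$ as a convex combination of points $a_l\in4r\Gamma_{k-1}$ with $\|a_l-a\|\le4\sqrt k\,\theta r$. Let $(y_l,h_l)$ be the corresponding table entries with $i$th coordinate $\alpha x_i$, and let $(\bar y,\bar h)$ be their average. By (5),
$$\langle\alpha x-\bar y,\beta g-\bar h\rangle=-\|\alpha x'-\bar y'\|^2/\tau\le0,$$
$$v:=\sum_l\pi_l\langle y_l-\bar y,h_l-\bar h\rangle\le\sum_l\pi_l\frac{\|a_l-a\|^2}{4\tau}\le\tfrac13k\theta^2\|x\|\|g\| .$$
Put $e=\sum\pi_l\langle y_l,h_l\rangle=\langle\bar y,\bar h\rangle+v\ge0$. Since $\alpha+\beta\le1$,
$$\begin{aligned}\alpha\beta Q(z)&\le\alpha\langle x,\bar h\rangle+\beta\langle\bar y,g\rangle-e+v\\&\le\alpha(A_j(x)+e)+\beta(A_j^*(g)+e)-e+v\le\alpha A_j(x)+\beta A_j^*(g)+v .\end{aligned}$$
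So $Q(z)\le4A_j(x)+4A_j^*(g)+16v$. Young's inequality and (6) finish the proof. □

**Lemma 3.2** *The function $D_\Omega$ is concave. If $\Omega'\subset\Omega$, $p\in\Omega\setminus\Omega'$ and $p'\in\Omega'$, and if $D=D_\Omega(p)$ and $D'=D_{\Omega'}(p')$ are positive, then*
$$\bar D:=D_\Omega\Big(\frac{p+p'}2\Big)\ge(1+c)\frac{D+D'}2 .$$

*Proof* By Minkowski's determinant inequality, $D_\Omega^2$ is concave. Hence so is $D_\Omega$, and $\bar D^2\ge(D^2+D'^2)/2$. It remains to prove $\bar D^2\ge(1+c)DD'$, since $((D+D')/2)^2$ is the average of $(D^2+D'^2)/2$ and $DD'$.

After a linear change of variables, the optimal ellipsoids are $p+E\mathbb B$ and $p'+E^{-1}\mathbb B$, with $E$ positive and diagonal. Thus $DD'=1$. Put $u=1/(8k+4)$. If some $|\ln E_{ii}|\ge u$, then $\det((E+E^{-1})/2)\ge\cosh u>1$, and we are done.

Otherwise both ellipsoids contain concentric balls of radius $r=e^{-u}$. Also $\|p-p'\|\ge r$, because $p\notin\Omega'$. The convex hull of the two balls contains an ellipsoid centered at the midpoint with semiaxes $3r/2,r,\dots,r$. Their product is $\frac32e^{-1/4}>1$. □

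The depth is also upper semicontinuous. So $X$ is compact and convex, and the maximum in Step 1 is attained.

**Lemma 3.3** *A cycle executes Step 2 at most $C(n+\kappa)^2$ times and Step 3 at most $C\Lambda W$ times. It adds at most $C\Lambda m$ pairs in total to the sets $\mathcal C_j$.*

*Proof* On $X$ every depth lies in $[\varrho,B]$, so its power $1/\Lambda$ lies in $[c,C]$. Also $\sum_j(a_j/2W)^{1-1/\Lambda}\le m^{1/\Lambda}\le2$. Hence $V^*:=\max_XV$ is initially at most $C$. We estimate its decrease.

Consider Step 2. The function $V+\omega\|(z,t)\|^2$ is concave. At a point of $X$ whose $(z,t)$-part is at distance $u$ from that of the maximizer, we therefore have $V\le V^*-\omega u^2$. The update subtracts $\eta$ times the affine function $\gamma+\sum t_j-\ell_w(z)$. At the maximizer this function is at least $\gamma/2$, since there $\ell_w(z)=Q(z)$. Its gradient has squared norm at most $m+10B^2$, because $\|G(x)\|\le\|g^*\|+\|x-x^*\|\le3B$. So the new maximum is at most
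$$V^*-\frac{\eta\gamma}2+\max_{u\ge0}\big(\eta u\sqrt{m+10B^2}-\omega u^2\big)=V^*-\frac{\eta\gamma}4 .$$
After rounding, the decrease is at least $\eta\gamma/8\ge c(n+\kappa)^{-2}$.

Consider Step 3. For $j\notin\mathcal J$ we have $Q(z_j)-t_j\le Q(z_j-w_j)$, which is negligible. For $j\in\mathcal J$, Lemma 3.1 and $t_j\ge0$ give $Q(z_j)-t_j\le a_j$. Thus
$$\sum_{j\in\mathcal J}a_j\ge\max\{\gamma/4,\ |\mathcal J|W/m\}.\tag{9}$$
If the new set $X$ is empty, the cycle ends. Otherwise let $V^+$ be the new maximum. The midpoint of the old and new maximizers belongs to the old set $X$. The function $a^{1-1/\Lambda}D^{1/\Lambda}$ is concave and increasing. Evaluating the old $V$ at the midpoint, and applying Lemma 3.2 for $j\in\mathcal J$, gives
$$V^*\ge\frac{V^*+V^+}2+\frac{(1+c)^{1/\Lambda}-1}2\sum_{j\in\mathcal J}\Big(\frac{a_j}{2W}\Big)^{1-1/\Lambda}\varrho^{1/\Lambda}.$$
By (9), $V^*-V^+\ge c\Lambda^{-1}\max\{1/W,|\mathcal J|/m\}$. The cycle ends once $V^*<-2$, and its last step adds at most $m$ pairs. All three bounds follow. □

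**Lemma 3.4** *The output of a cycle satisfies $\mathcal E(b^+)\le\Delta/4$.*

*Proof* In Step 2, monotonicity of $G$ and $g^*=-G(x^*)$ give $Q(z^*-w)\le0$, that is, $\ell_w(z^*)\ge Q(z^*)$. By Lemma 3.3 the accumulated rounding error is negligible. Hence $\nu Q(z^*)\le\lambda(z^*)+1$. Together with (3) and Lemma 3.1, this shows $(z^*,Q(z^*))\in Z$.

We claim that $\sigma-\sum_j\psi_j(z_j)\le2\gamma$ on $Z$. Suppose this fails at $(z,\sigma)$, and put
$$t_j=\psi_j(z_j)+\gamma/m,\qquad a_j=q_j(z_j)+W/m .$$
Then $\gamma+\sum t_j\le\sigma\le1$. Since $\psi_j$ is $3B$-Lipschitz, $\Omega_j$ contains the ball of radius $\varrho^2$ around $(z_j,t_j)$. So $(z,t,a)\in X$. At this point $V\ge-1-\nu\sigma+\lambda(z)\ge-2$, contrary to Step 1.

By the minimax theorem, the minimum in (8) is at most $2\gamma$. At $(z^*,Q(z^*))$ this gives
$$\sum_j\sum_w\pi_j(w)\,Q(z_j^*-w)\le2\gamma .$$
By monotonicity, each term is nonnegative up to a negligible error. The selected pairs have weight at least $1/(2k+2)$. So $\mathcal E(b^+)/\Delta$ is at most $2\gamma(2k+2)=1/8$ plus a negligible error. □

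**Theorem 3.5** *Suppose that Assumption 2.1 holds and $d\ge0$. For every positive integer $1/\theta$, repeated cycles of Algorithm 1 find $x$ with $\|F(x)\|\le\epsilon$ using at most*
$$Cn\Lambda^3\theta^{-d}\ \text{bits},\qquad C\Lambda^4(\theta^{-d}+\theta^2K)\ \text{evaluations of }\Phi,\qquad C\Lambda(n+\kappa)^2\ \text{evaluations of }G.$$
*In particular, if $d\ge1$ and $S\ge C\Lambda^3$, then $nS$ bits and*
$$C\Lambda^{10}\max\{KS^{-2/d},K^{d/(d+2)}\}$$
*evaluations of $\Phi$ suffice.*

*Proof* By monotonicity, the regularized zero satisfies $\|x^*\|\le1$ in the original scaled variables. So we can start with $b=0$ and $\Delta=4$. By Lemma 3.4, after $O(\Lambda)$ cycles we have $\mathcal E(b)\le\epsilon^3/32$. Then $\|b-x^*\|\le\epsilon/4$, and the unregularized residual is at most $\mu+2\|b-x^*\|\le\epsilon$.

Each table has $O(\Lambda^2\theta^{-d})$ entries. In the monotone case an entry costs one evaluation. In the convex case, (5) is a $1$-strongly monotone equation in $k-1$ variables, with polynomially bounded solution and Lipschitz constant. We solve it by the center of gravity method, storing the rounded residuals. Until the residual is negligible, strong monotonicity ensures that each cut retains a ball of radius $\zeta$ around the solution. The volume decreases geometrically, so $O(\Lambda)$ evaluations suffice. With Lemma 3.3, this gives the evaluation counts.

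The state contains $b$, $\Phi(b)$, $\lambda$, the tables, the sets $\mathcal C_j$, the residuals for one equation (5) per block, and counters. The number $\nu$ is $\eta$ times a counter. By Lemma 3.3 there are $O(n\Lambda^2\theta^{-d})$ numbers, each of $O(\Lambda)$ bits. Maximizers and centers of gravity are functions of the state and need not be stored.

For the last claim, take $\theta^{-d}$ of order $\min\{S/\Lambda^3,K^{d/(d+2)}\}$. □

For $d=0$, taking $\theta^2\le1/K$ gives $O(\Lambda^4)$ evaluations of $\Phi$ with $O(n\Lambda^3)$ bits.

## 4 Lower bound

Let $d\ge1$. We hide a large random table in $\Phi$. The map $G$ discloses a random set of table positions, and discloses the next set only to a query that nearly reproduces the entries at the current one. A method that cannot store the table must then evaluate $\Phi$ again. Hidden chains go back to Nemirovski [11], and the use of random positions against bounded storage to Nisan and Zuckerman [13].

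Take $J=IP$ *sites*, arranged in $I$ groups of $P$ sites. Each site consists of two blocks and has the $M=\theta^{-d}$ *slots* $v\in\theta\mathbb Z^d\cap[0,1)^d$. A *table* $s$ assigns a bit to each pair of a site and a slot. An *address* selects one such pair in every group.

We use addresses $a_1,\dots,a_T$ that have no sites in common. Let $s^t\in\{0,1\}^I$ be the word of table entries at $a_t$. For a vector $y$ with one vector component $y_j$ per site, let $y_{[t]}$ be its restriction to the sites of $a_t$. Put
$$\mathcal B=\{y:\|y\|^2\le T,\ \|y_j\|^2\le1/I\text{ for all }j\}.$$
Set $\delta=120/\kappa$ in the monotone case and $\delta=(12/\kappa)^{1/2}$ in the convex case. Thus $1/\delta$ is proportional to $K$. The following lemma is proved in the Appendix.

**Lemma 4.1** *There is $c_1\in(0,1)$ with the following property. Let $T\le P$ be even, $2\le T\le c_1\theta^2/\delta$, and $2kJ\le n$. To each table and sequence of addresses corresponds a problem of the given case that satisfies Assumption 2.1 with $LR/\epsilon=\kappa$, and for which the following hold.*

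(a) *The map $\Phi$ depends only on the table. For fixed $x$, the vector $\Phi(x)$ takes at most $\kappa^{CJ}$ values as the table varies.*

(b) *For each $t\le T/2$ there are maps $G^t$, $y^t$ and $\hat s^t$ that depend only on $a_1,\dots,a_t$ and $s^1,\dots,s^{t-1}$, with $y^t(x)\in\mathcal B$ and $\hat s^t(x)\in\{0,1\}^I$. If $\hat s^t(x)$ differs from $s^t$ in more than $I/4$ places and*
$$\|y^t(x)_{[u]}\|\le\delta\quad\text{for all }u>t,\tag{10}$$
*then $G(x)=G^t(x)$ and $\|F(x)\|>\epsilon$.*

**Theorem 4.2** *Let $d\ge1$, $\kappa\ge C$, $n\ge\kappa^6$ and $S\ge1$. Consider a randomized method with $nS$ bits of memory, at most $\exp(cn/\kappa^5)$ evaluations of $G$, and at most $N\ge1$ evaluations of $\Phi$. Suppose that, for every problem of the given case satisfying Assumption 2.1, it outputs $x$ with $\|F(x)\|\le\epsilon$ with probability at least $1/2$. Then*
$$N\ge c\max\Big\{KS^{-2/d},\ \frac{K^{d/(d+2)}}{\ln\kappa}\Big\}.$$

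*Proof* Put $S_0=\min\{S,N\ln\kappa\}$, $T=10N$ and $1/\theta=\lceil(C_1S_0)^{1/d}\rceil$, where $C_1$ is fixed below. If $T>c_1\theta^2/\delta$, then $N\ge cKS_0^{-2/d}$, which implies both bounds. We assume $T\le c_1\theta^2/\delta$ and derive a contradiction.

Take $P=\lceil4T/\delta^2\rceil\le5\kappa^3$ and $I=\lfloor n/(2kP)\rfloor$. Then $I\delta^2\ge c'n/\kappa^5\ge c'\kappa$. We regard the output as one more query to $G$. For suitable constants in the theorem, the bound $N_G$ on the number of such queries satisfies
$$N_G\le e^{I/16},\qquad N_GT^2e^{-I\delta^2/6}\le1/10.\tag{11}$$
Choose the table and the sequence of addresses uniformly and independently. By averaging, it suffices to show that every deterministic method succeeds with probability less than $1/2$.

We run the method in a modified experiment, stopping it if it exceeds its budgets. Queries to $\Phi$ are answered correctly. A counter $t$ starts at $1$. At a query $x$ to $G$, we keep increasing $t$ as long as $\hat s^t(x)$ differs from $s^t$ in at most $I/4$ places. If $t$ exceeds $T/2$, we stop and say that the method *escapes*. Otherwise we answer $G^t(x)$.

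Suppose that there is no escape and that (10) holds at every answered query. By Lemma 4.1, the modified run is then the true run, and its output fails. We bound the probabilities of the two exceptions.

*Violation of (10).* Fix a query number and indices $t<u$. The table and $a_1,\dots,a_t$ determine whether this query is answered with counter $t$, and if so they determine $y=y^t(x)\in\mathcal B$. Given these data, $\|y_{[u]}\|^2$ is a sum of $I$ independent variables in $[0,1/I]$. Its mean is at most $T/(P-t)\le\delta^2/2$. By Chernoff's bound, it exceeds $\delta^2$ with probability at most $e^{-I\delta^2/6}$. By (11), the total probability of a violation is at most $1/10$.

*Escape.* Call stage $t$ *free* if the counter reaches $t$ and then passes to $t+1$ with no evaluation of $\Phi$ in between. We claim that this has probability at most $1/50$.

Condition on $a_1,\dots,a_{t-1}$. Form a message from $s^1,\dots,s^{t-1}$ and the state of the method when the counter reaches $t$. Use a default message if this never happens. The message is a function of the table and does not depend on $a_t$.

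The words occupy at most $TI\le J$ bits, and the state at most $nS\le4kJS$ bits. The state is also determined by these words and the previous answers of $\Phi$. By Lemma 4.1(a), there are therefore at most $\exp(C_2S_0J)$ messages, where $C_2$ does not depend on $C_1$.

Given a message and an address $a_t$, simulate the method with the oracle $G^t$ until it stops or next asks for $\Phi$. The words $\hat s^t(x)$ at its queries form a list of length at most $N_G$. Call the address *good* for the message if some listed word differs from the table entries at that address in at most $I/4$ places. If stage $t$ is free, then $a_t$ is good for the actual message.

We generate $a_t$ as follows. In each group, order the $U=(P-t+1)M$ available pairs at random. Pairs of equal rank form $U$ addresses that use disjoint table entries, and we pick one of them uniformly.

Fix the orderings and any one message. For a random table, the $U$ addresses are good independently. By Hoeffding's inequality and (11), each is good with probability at most $N_Ge^{-I/8}\le e^{-I/16}$. Since $I$ is large, at least $U/100$ of them are good with probability at most
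$$2^Ue^{-UI/1600}\le e^{-UI/3200}\le e^{-JM/6400}.$$
Take $C_1=6400(C_2+1)$ and sum over all messages. Except with probability $e^{-J}$, every message has fewer than $U/100$ good addresses. Thus stage $t$ is free with probability at most $1/100+e^{-J}\le1/50$.

An escape passes $5N$ stages, of which at least $4N$ are free. The expected number of free stages is at most $N/10$. So an escape has probability at most $1/40$, and the method succeeds with probability at most $1/10+1/40<1/2$. □

## 5 Conclusion

For (1) with fixed block size and large dimension, formula (2) gives the number of expensive evaluations up to logarithmic factors, for every memory size from nearly linear upward. At the low-memory end, the rates of unstructured accelerated methods cannot be improved by more than such factors. Beyond it, a table combined with a few cuts per block is optimal.

The lower bound relies on access to $G$ through evaluations, so it does not cover an explicitly given coupling. It also does not settle the single-oracle problem of [17]. The arithmetic cost of Algorithm 1 has not been analyzed.

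## Appendix: Worst-case problems

We prove Lemma 4.1. Variables outside the sites are ignored, and the corresponding components of $G$ and $\Phi$ are zero. Rescaling gives any prescribed $L,R,\epsilon$ with the same ratio $\kappa$. We take $c_1$ small, so that in particular $\delta\le1/4$. Write $(j_i,v_i)$, $i\le I$, for the entries of the address under consideration.

**Problem 1** (monotone case)

*One block.* Write $x=(u,\xi)\in\mathbb R^{k-1}\times\mathbb R$. For bits $s=(s_v)$, the map
$$p\mapsto p+\sum_vs_v(\theta/2-\|p-v\|)_+\,e_1$$
is monotone on $\mathbb R^{k-1}$, because the sum is $1$-Lipschitz. Multiply it by a fixed Lipschitz cutoff that equals $1$ for $\|p\|\le3\sqrt k$ and $0$ for $\|p\|\ge4\sqrt k$, and call the product $f$. We homogenize it as in Andersen and Ye [1]:
$$h(u,\xi)=\big(\xi f(u/\xi),\,-\langle u,f(u/\xi)\rangle\big)\quad(\xi>0),\qquad h(u,\xi)=0\quad(\xi\le0).$$
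Then $h$ is $C$-Lipschitz and $\langle h(x),x\rangle=0$. It is monotone on the cone $\|u\|<3\sqrt k\,\xi$, since
$$\langle h(x)-h(\tilde x),x-\tilde x\rangle=\xi\tilde\xi\,\langle f(u/\xi)-f(\tilde u/\tilde\xi),\,u/\xi-\tilde u/\tilde\xi\rangle .$$

The convex function
$$\Psi(x)=\int_{\|p\|\le1/(2\sqrt k)}(\langle p,u\rangle-\xi)_+^2\,dp$$
has a Lipschitz gradient and vanishes for $\|u\|\le2\sqrt k\,\xi$. At nonzero points with $\|u\|\ge3\sqrt k\,\xi$, the integrand is positive on a cap of fixed size, so $\nabla^2\Psi\succeq c\,\mathrm{Id}$ there. Hence, for large $C$ and small $c_2\le1/(8\sqrt k)$, the map
$$\phi_s=c_2(h+C\nabla\Psi)$$
is monotone, positively homogeneous and $\frac12$-Lipschitz.

The bit $s_v$ affects $\phi_s$ only on the cone $\{\xi>0,\ \|u/\xi-v\|<\theta/2\}$. These cones are disjoint, so the value at any point depends on at most one bit. On them, $\langle\phi_s(x),x\rangle=0$.

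Put $x_v=(v,1)$, $b_v=x_v+\phi_0(x_v)$ and $\tilde x=(\mathrm{Id}+\phi_s)^{-1}b_v$. If $s_v=0$, then $\tilde x=x_v$. If $s_v=1$, then $\|\phi_s(x_v)-\phi_0(x_v)\|\in[c_2\theta/2,c_2\theta]$, and so
$$c_2\theta/3\le\|\tilde x-x_v\|\le c_2\theta .$$
In both cases $\tilde x$ lies in the cone of $v$. Hence $\tilde x$ depends only on $v$ and $s_v$, and $\|\tilde x-\phi_s(\tilde x)\|=\|b_v\|\le\frac32\sqrt k$.

It follows that the homogeneous map $2(\mathrm{Id}+\phi_s)^{-1}-\mathrm{Id}$ sends the unit vector $r(v)=b_v/\|b_v\|$ to a unit vector $o(v,s_v)$, and
$$\|o(v,1)-o(v,0)\|\ge4\chi,\qquad\text{where }\chi=\frac{c_2\theta}{9\sqrt k}.\tag{12}$$

*The coupling.* Let $r_t,o_t\in(\mathbb R^k)^J$ have the components $I^{-1/2}r(v_i)$ and $I^{-1/2}o(v_i,s_i^t)$ at the sites of $a_t$, and zero elsewhere. For $p\in(\mathbb R^k)^J$, let $y$ be its projection onto $\mathcal B$. Set
$$(\alpha_t,\beta_t)=(\|y_{[t]}\|-\delta)_+(\cos\chi_t,\sin\chi_t),\qquad\chi_t=\big(\chi-\angle(y_{[t]},o_t)\big)_+ .$$
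By the law of cosines, $(\alpha_t,\beta_t)$ is a nonexpansive function of $y_{[t]}$. Put $\beta_0=(1-\delta)\sin\chi$ and
$$H(p)=\frac1{1+\delta}\sum_{t=1}^T(\alpha_t\cos\chi+\beta_{t-1}\sin\chi)\,r_t .$$
The $r_t$ are orthonormal, so $H$ is $(1+\delta)^{-1}$-Lipschitz.

The unknowns are $w,x\in(\mathbb R^k)^J$. With $p=2x-w$, define
$$G(w,x)=\big(w-H(p),\ 2(x-w)\big),\qquad\Phi(w,x)=\big(0,\ (2\phi_{s_j}(x_j))_j\big),$$
where $s_j$ denotes the bits of site $j$. Both maps are $5$-Lipschitz, and (a) holds. For the increments between two points,
$$\begin{aligned}\langle\Delta G,(\Delta w,\Delta x)\rangle&=\tfrac12\|\Delta w\|^2+\tfrac12\|\Delta p\|^2-\langle\Delta H,\Delta w\rangle\\&\ge\tfrac{2\delta}5\big(\|\Delta w\|^2+\|\Delta p\|^2\big).\end{aligned}\tag{13}$$
So $G$ is monotone.

*The solution.* Define $e_0=1$ and $(\delta+\sin^2\chi)e_t=e_{t-1}\sin^2\chi-\delta$. Then $e_{t-1}-e_t=\delta(1+e_t)/\sin^2\chi$. For small $c_1$ we have $8T\delta\le\sin^2\chi$, and hence $3/4\le e_t\le1$ for $t\le T$.

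Put $w^*=\sum e_tr_t$ and $x_j^*=(\mathrm{Id}+\phi_{s_j})^{-1}w_j^*$. Then $p^*=\sum e_to_t\in\mathcal B$, and the recurrence gives $H(p^*)=w^*$. Thus $(w^*,x^*)$ is a zero of $F$ of norm at most $R=2\sqrt T$. We take $L=5$ and $\epsilon=\delta\sqrt T/12$, so that $LR/\epsilon=\kappa$.

*Property (b).* Let $y^t$ be the projection $y$ above. Define $G^t$ by setting $\chi_t=0$, and $\alpha_u=\beta_u=0$ for $u>t$. Let $\hat s_i^t$ be a bit for which $o(v_i,\hat s_i^t)$ is nearest to $\sqrt I\,y_{j_i}/\|y_{[t]}\|$. If $y_{[t]}=0$, take $\hat s^t=0$; in this case $\alpha_t=\beta_t=0$ in both maps.

If $y_{[t]}\ne0$ and more than $I/4$ bits are wrong, (12) gives $\big\|y_{[t]}/\|y_{[t]}\|-o_t\big\|>\chi$. So $\chi_t=0$. Together with (10), this shows that $G=G^t$ at the given point.

Furthermore, (10) and $e_u\ge3/4$ give
$$\|p-p^*\|\ge\|y-p^*\|\ge\tfrac12\sqrt{T/2}>\sqrt T/3 .$$
Since $\|(\Delta w,\Delta x)\|^2\le\frac32(\|\Delta w\|^2+\|\Delta p\|^2)$, inequality (13) and monotonicity of $\Phi$ give $\|F\|\ge\delta\|p-p^*\|/4>\epsilon$. □

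**Problem 2** (convex case)

*The blocks.* Write a block as $(u,\xi,\tau)\in\mathbb R^{k-2}\times\mathbb R\times\mathbb R$. For bits $s=(s_v)$, consider the polyhedral cone
$$\mathcal K_s=\{\tau-2\langle v,u\rangle+(\|v\|^2-\theta^2s_v/2)\xi\ge0\ \text{ for all slots }v\}.\tag{14}$$
Give the two blocks of site $j$ the cones $\mathcal K_{s_j}$ and $\mathcal K_{1-s_j}$. Let $\mathcal K$ be the product of all these cones, and let $\Phi=\nabla\frac12\operatorname{dist}^2(\cdot,\mathcal K)$.

The projection of a point onto $\mathcal K_s$ is its projection onto an intersection of at most $k$ of the $2M$ possible bounding hyperplanes. Since $M\le\kappa^d$, this proves (a).

*The coupling.* For scalars $\alpha,\beta$, define the vector
$$e(v,\alpha,\beta)=\frac1{4k}\Big(\alpha v,\alpha,\alpha\|v\|^2+\tfrac{\theta^2}4(\alpha+\beta);\ \ \alpha v,\alpha,\alpha\|v\|^2+\tfrac{\theta^2}4(\alpha-\beta)\Big).$$
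On the sites of $a_t$, the vectors $I^{-1/2}(e(v_i,\alpha,\beta_i))_{i\le I}$ form a subspace with coordinates $\alpha,\beta_1,\dots,\beta_I$. Let $\mathcal D_t$ be the cone in this subspace given by $|\beta_i|\le\alpha$ for all $i$.

Let $\alpha_t(y)$ and $\beta_{t,i}(y)$ be the coordinates of the orthogonal projection of $y_{[t]}$ onto the subspace. With $\sigma_i=2s_i^t-1$, put
$$\rho_t(y)=\frac4I\sum_i\sigma_i\beta_{t,i}(y)-3\alpha_t(y).$$
A vector of the subspace has squared norm at least $c(\alpha^2+\theta^4I^{-1}\sum\beta_i^2)$. So the linear functionals $\alpha_t$ and $\rho_t$ have norm at most $A=C\theta^{-2}$.

Let $\mathcal H$ be the convex set of all $y\in\mathcal B$ with $\alpha_1(y)\ge1$ and
$$\operatorname{dist}(y_{[u]},\mathcal D_u)\le\delta\quad(u\le T),\qquad\alpha_{u+1}(y)\ge\rho_u(y)-2A\delta\quad(u<T).\tag{15}$$
Put $G=\nabla\frac12\operatorname{dist}^2(\cdot,\mathcal H)$. Both $G$ and $\Phi$ are $1$-Lipschitz gradients of convex functions.

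*The solution.* Let $x^*$ have coordinates $\alpha=1$ and $\beta_i=\sigma_i$ at each address, and let it vanish elsewhere. It lies in $\mathcal H$. It also lies in $\mathcal K$, because distinct slots are at least $\theta$ apart. So it is a zero of $F$. We take $L=1$, $R=\sqrt T$ and $\epsilon=\delta^2\sqrt T/12$, so that $LR/\epsilon=\kappa$.

*Property (b).* Define $\mathcal H^t$ by replacing $T$ with $t$ in (15), leaving $\mathcal B$ unchanged. Let $y=y^t(x)$ be the projection of $x$ onto $\mathcal H^t$, and let $G^t(x)=x-y$. Project $y_{[t]}$ onto $\mathcal D_t$, and set $\hat s_i^t=1$ exactly when the resulting point has $\beta_i>0$.

If more than $I/4$ of these bits are wrong, then $\rho_t\le0$ at that point, and hence $\rho_t(y)\le A\delta$. If (10) also holds, then $|\alpha_u(y)|\le A\delta$ and $|\rho_u(y)|\le A\delta$ for $u>t$. So $y$ satisfies all of (15). It is therefore the projection of $x$ onto $\mathcal H$, and $G(x)=G^t(x)$.

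It remains to bound the residual. For $u\le T$, let $\nu_u$ be the distance from $y_{[u]}$ to the product of the cones at the sites of $a_u$. Let $(\alpha,\beta)$ be the coordinates of the projection of $y_{[u]}$ onto $\mathcal D_u$. This projection is within $\nu_u+\delta$ of that product.

At site $j_i$, take the block whose bit at $v_i$ equals $1$. At the projection, the left side of (14) for $v=v_i$ equals $I^{-1/2}\theta^2(\sigma_i\beta_i-\alpha)/(16k)$. The normals in (14) have norm at most $C$. Summing these constraints with weights $I^{-1/2}$ gives
$$\alpha-\frac1I\sum_i\sigma_i\beta_i\le C\theta^{-2}(\nu_u+\delta).$$
By (15), it follows that $\alpha_{u+1}(y)\ge\alpha_u(y)-C\theta^{-2}(\nu_u+\delta)$. Summing over $u$,
$$A\delta\ge\alpha_T(y)\ge1-C\theta^{-2}\big(\sqrt T\operatorname{dist}(y,\mathcal K)+T\delta\big).$$
For small $c_1$, this forces $\operatorname{dist}(y,\mathcal K)>\delta\sqrt T$. Hence
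$$r:=\operatorname{dist}(x,\mathcal H)+\operatorname{dist}(x,\mathcal K)>\delta\sqrt T .$$
By convexity,
$$\frac{r^2}4\le\tfrac12\operatorname{dist}^2(x,\mathcal H)+\tfrac12\operatorname{dist}^2(x,\mathcal K)\le\langle F(x),x-x^*\rangle\le\|F(x)\|\,(r+2\sqrt T).$$
Therefore $\|F(x)\|>\delta^2\sqrt T/12=\epsilon$. □
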